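# A test of the convexity of the density support with finite-sample level and the exact minimax constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ independent observations in $\mathbb R^d$, $d\ge2$, we test whether the support $S$ of their density is convex. For uniform samples we construct an explicit $p$-value that is valid for every convex support and every sample size. Against each non-convex support it decays at the best possible exponential rate. Against supports with a $\mathcal C^2$ boundary, we determine the smallest Hausdorff distance between $S$ and its convex hull that can be detected. It is $C(\log n/n)^{2/(d+1)}$. We identify the constant $C$, and our test attains it without knowing the curvature or the volume of $S$. Tests based on the largest empty ball can fail at distance $n^{-1/d}$. The test extends to unknown densities with no loss in the constant.

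**Key words:** density support, convexity, minimax testing, exact constant, multiscale test.

# 1 Introduction, notation and hypotheses

## 1.1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be drawn from a density $f$ with compact support $S$, and let $H$ be the convex hull of the sample. We want to test

- $H_0$: $S$ is convex,
- $H_1$: $S$ is not convex.

The closest earlier results are the following.

- Aaron [1] uses $\delta=\max_{x\in H}\operatorname{dist}(x,\mathcal X_n)$ and the radius $\delta^{int}$ of the largest empty ball inside $H$. Theorem 1 of [1] concerns uniform samples and $\mathcal C^2$ boundaries, and has three points. (i) Under $H_0$, $\limsup n\theta_d\delta^d/\log n\le4V(S)$ almost surely, where $V$ is volume and $\theta_d$ is the volume of the unit ball. (ii) Under a fixed alternative, $\delta$ stays away from $0$. (iii) The $p$-value has an upper bound that depends on $S$ and can be estimated asymptotically.
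- Delicado, Hernández and Lugosi [7] give an almost surely consistent rule for densities bounded away from zero. They show that this assumption cannot simply be dropped.
- Aaron, Cholaquidis and Fraiman [2] calibrate $\delta^{int}$ by Janson's limit law [11]. Their test has asymptotic level at most $\alpha$ for each fixed convex support and is consistent against fixed alternatives. It extends to Lipschitz densities bounded away from zero.
- Penrose [14] finds the strong law and the limit law of the covering radius of a $\mathcal C^2$ domain. This lowers the constant $4$ above to $2-2/d$.

These results give no computable $p$-value that is valid at a fixed $n$, and they do not say how small a non-convexity can be detected. We settle both questions, the second for the $\mathcal C^2$ alternatives of [1] and the Hausdorff distance, which is the quantity that $\delta$ estimates.

A smooth dent of depth $\rho$ has width of order at least $\sqrt\rho$, so one empty ball sees very little of it. We therefore measure all the empty volume near the dent. The exact constant comes from an extremal problem: how small can the volume of a dent of given depth be?

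Several ingredients are known.

- The conditional law of a sample given its convex hull is classical; see Baldin and Reiß [5] for its use in volume estimation.
- Scale-dependent calibration of scan statistics is developed in [8, 17, 3].
- Exact constants given by extremal problems appear in Gaussian sup-norm testing (Lepski and Tsybakov [13], Dümbgen and Spokoiny [8]). An exact constant for estimating monotone boundaries is in [12].
- Gayraud [10] obtains minimax rates for testing a fully specified support.
- The order $(\log n/n)^{2/(d+1)}$ is the known Hausdorff rate for *estimating* smooth supports [9, 15]. A plug-in test built on those results would need a known curvature bound, also under $H_0$, and they do not give the constant.

## 1.2 Hypotheses

Throughout, $d\ge2$ and $n\ge d+1$. The support $S$ is the smallest closed set of probability one, and it is compact. No regularity of $\partial S$ is assumed under $H_0$.

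For the minimax results we quantify the $\mathcal C^2$ hypothesis of [1]. Let $S$ be the closure of a bounded open set with $\mathcal C^1$ boundary and outer unit normal $\nu$. We call $S$ **$r$-regular** if, for every $x\in\partial S$, the open ball of radius $r$ centred at $x-r\nu(x)$ lies in $S$ and the one centred at $x+r\nu(x)$ misses $S$. Every such set with a $\mathcal C^2$ boundary is $r$-regular for some $r>0$.

## 1.3 Notations

We put $m=d-1$. We write $\mathcal B(x,t)$ for a closed ball, $\mathring A$ for the interior of $A$, and $\mathcal H(A)$ for its convex hull. The symbols $P_S$ and $E_S$ refer to a uniform sample on $S$.

- The non-convexity of $S$ is $\rho(S)=\max_{z\in\mathcal H(S)}\operatorname{dist}(z,S)$.
- Fix $r,v,D$ with $0<r<(v/\theta_d)^{1/d}\le D/2$. The class $\mathcal A(\varepsilon)$ consists of the $r$-regular sets with $\mathcal C^2$ boundary, $V(S)\le v$, $\operatorname{diam}S\le D$ and $\rho(S)\ge\varepsilon$. For larger $r$ the class would be empty, and for smaller $D$ the volume bound would be redundant.
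- If $g:\mathbb R^m\to\mathbb R$ has an affine minorant, $\breve g$ is its greatest convex minorant.
- $\mathcal G$ is the set of such functions $g$ with a $1$-Lipschitz gradient and $\sup(g-\breve g)\ge1$. We define
$$\kappa_d=\inf_{g\in\mathcal G}\int_{\mathbb R^m}(g-\breve g).$$

**Proposition 1.** *We have $\kappa_2=2$ and, for every $d\ge2$,*
$$\frac{2\theta_{d-1}}{d+1}\le\kappa_d\le\frac{(2^{d+1}-2)\theta_{d-1}}{d(d+1)}.$$

# 2 Test for convexity under the uniform hypothesis

## 2.1 The test and its properties

Choose positive integers $\ell=\ell_n\to\infty$ with $\ell^{d+1}=o(\log n)$. Let $\mathcal D_n=\{2^i:i\in\mathbb Z,\ 1/n\le2^i\le n\}$. For $a,b\in\mathcal D_n$ we use the following objects.

- An *$a$-cube* is a set $a(z+[0,1)^d)$ and an *$a$-block* is a set $Q=a(z+[0,\ell)^d)$, with $z\in\mathbb Z^d$. Only blocks that meet $\mathring H$ are used.
- A block is of *inner* type if it lies in $\mathring H$, and of *boundary* type otherwise. $M(Q)$ is the number of $a$-blocks of the same type as $Q$. $N(Q)$ is the number of observations in $Q\cap\mathring H$.
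- The depth of $x\in\mathring H$ is $\phi(x)=\operatorname{dist}(x,\partial H)$. The *layers* are the subsets $\{(j-1)b<\phi\le jb\}$, $1\le j\le\ell$, and $\{\phi>\ell b\}$ of $\mathring H$.
- A *cell* of $Q$ is the intersection of one of its cubes with a layer. $E(Q,b)$ is the union of the cells of $Q$ that contain no observation.

Put $\Gamma_n=2|\mathcal D_n|^2\,2^{\ell^d(\ell+1)}$, so that $\Gamma_n=n^{o(1)}$. With the convention $0^0=1$, the $p$-value is
$$\hat p_n=\min\left\{1,\ \Gamma_n\min_{a,b,Q}M(Q)\left(1-\frac{V(E(Q,b))}{V(Q\cap H)}\right)^{N(Q)}\right\}.$$
It does not involve $r$, $v$ or $D$. The critical distance will be
$$\varepsilon_n=\left(\frac{d-1}{d+1}\cdot\frac{v}{\kappa_d\,r^{(d-1)/2}}\cdot\frac{\log n}{n}\right)^{2/(d+1)}.$$
In the plane this is $\big(v\log n/(6\sqrt r\,n)\big)^{2/3}$.

**Theorem 1.** *Assume that the density is uniform on its support $S$.*

*(i) If $S$ is convex, then $P_S(\hat p_n\le\alpha)\le\alpha$ for every $n$ and every $\alpha\in(0,1)$.*

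*(ii) If $S$ is not convex, then almost surely*
$$-\frac1n\log\hat p_n\longrightarrow\log\frac{V(\mathcal H(S))}{V(S)}>0.$$
*For any statistics $p_n$ satisfying (i), $\limsup(-n^{-1}\log p_n)$ is almost surely at most this number.*

*(iii) Let $\alpha,\eta\in(0,1)$.*

1. *The test detects every alternative above the critical distance:*
$$\inf_{S\in\mathcal A((1+\eta)\varepsilon_n)}P_S(\hat p_n\le\alpha)\longrightarrow1.$$
2. *Let $\psi_n$ be any tests with $\limsup_n\sup_KE_K\psi_n\le\alpha$, the supremum being over convex bodies with $\mathcal C^\infty$ boundary. The tests may depend on $r,v,D$. Then*
$$\limsup_n\inf_{S\in\mathcal A((1-\eta)\varepsilon_n)}E_S\psi_n\le\alpha.$$

*Remark.* By (i) and (ii), the rule that rejects when $\hat p_n\le n^{-2}$ almost surely makes finitely many errors, whatever the support. Point (ii) says that the test is optimal in the sense of Bahadur [4].

Interior holes need a second statistic in [1]. Here the same $p$-value is optimal for holes of any fixed shape.

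**Theorem 2.** *Let $K$ be a convex body, $K_0\subset\mathring K$ a compact set with non-empty interior, and $A$ a non-empty bounded open set. Given $c>0$, define $t_n$ by $nt_n^dV(A)/V(K)=c\log n$, and let $S_{n,x}=K\setminus(x+t_nA)$. Let $\alpha\in(0,1)$.*

- *(i) If $c>1$, then $\inf_{x\in K_0}P_{S_{n,x}}(\hat p_n\le\alpha)\to1$.*
- *(ii) If $c<1$, any tests with $\limsup E_K\psi_n\le\alpha$ satisfy $\limsup\inf_{x\in K_0}E_{S_{n,x}}\psi_n\le\alpha$.*

All proofs are in the appendices.

## 2.2 Computation of an exact $p$-value

The set $\{\phi>t\}$ is obtained by moving each facet of $H$ inwards by $t$. So $\hat p_n$ requires only point counts and volumes of polytopes.

The factor $\Gamma_n$ makes $\hat p_n$ conservative, and this can be corrected. Keep the vertices of $H$, redraw the other observations uniformly in $H$, and call the recomputed statistic $\hat p_n'$. Let $P'$ be the law of this redrawing given the data, and let $U$ be an independent uniform variable on $[0,1]$. Set
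$$\tilde p_n=P'(\hat p_n'<\hat p_n)+U\,P'(\hat p_n'=\hat p_n).$$
By Section A.1, under $H_0$ the redrawing reproduces the conditional law of the sample given the vertices. Hence $\tilde p_n$ is *exactly* uniform for every convex support. The same section gives $P'(\hat p'_n\le t)\le t$, so $\tilde p_n\le\hat p_n$. Theorems 1 and 2 therefore hold for $\tilde p_n$, which can be evaluated by simulation.

## 2.3 Comparison with the empty-ball tests

Since $n^{-1/d}/\varepsilon_n$ grows polynomially, the next result shows that the gain over [1] and [2] is polynomial.

**Proposition 2.** *There are $r,v,D$ and sets $S_n\in\mathcal A(n^{-1/d})$, defined for large $n$, against which:*

- *the rule of [1], which rejects when $n\theta_d\delta^d\ge\lambda V(H)\log n$ for a fixed $\lambda>4$, has power tending to $0$;*
- *the test of [2, Theorem 3] with nominal level $\alpha$ has limiting power at most $\alpha$.*

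# 3 Test for convexity without the uniform hypothesis

## 3.1 Adaptation of the test

Each empty region is compared only with the observations in its own block. It is therefore enough to allow for the oscillation of $f$ on a block. For a non-decreasing function $\omega\ge0$, put
$$\hat p_n^{\,\omega}=\min\left\{1,\ \Gamma_n\min_{a,b,Q}M(Q)\left(1-e^{-\omega(\operatorname{diam}Q)}\frac{V(E(Q,b))}{V(Q\cap H)}\right)^{N(Q)}\right\}.$$
When no modulus of continuity is known, we use
$$\hat q_n=\hat p_n^{\,\omega_n},\qquad\omega_n(s)=\frac{\log\log n}{\log(e+1/s)}.$$

**Theorem 3.**

*(i) Suppose that $S$ is convex, that $f>0$ on $S$, and that $|\log f(x)-\log f(y)|\le\omega(|x-y|)$ on $S$. Then $P(\hat p_n^{\,\omega}\le\alpha)\le\alpha$ for all $n$ and all $\alpha\in(0,1)$. In particular, if $f$ is positive and Hölder continuous on its convex support, with any exponent, then $P(\hat q_n\le\alpha)\le\alpha$ for all $\alpha$ and all $n\ge n_0(f)$.*

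*(ii) For every density with a compact non-convex support there is $c>0$ such that, almost surely, $\hat q_n\le\exp(-cn/\log n)$ for large $n$.*

*(iii) For $\alpha,\eta\in(0,1)$, we have $P(\hat q_n\le\alpha)\to1$ uniformly over the densities with support $S\in\mathcal A((1+\eta)\varepsilon_n)$ and $f\ge1/v$ on $S$.*

## 3.2 Remark about the hypotheses

The alternatives in (iii) include the uniform ones. By Theorem 1, the constant in $\varepsilon_n$ is thus optimal here too. Continuity of $f$ is used only under $H_0$. Point (ii) needs neither a lower bound on $f$ nor the standardness condition on $S$ used in [2].

# 4 Conclusion

One test has finite-sample level over all convex supports, the optimal exponent against each fixed alternative, and the exact detection threshold for smooth dents and for holes. Three questions remain open.

- What is $\kappa_d$ for $d\ge3$? We have its variational definition but no closed form. The bounds of Proposition 1 give the numerical value of $\varepsilon_n$ within a factor $4$ in every dimension.
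- What are the exact constants for boundaries less smooth than $\mathcal C^2$?
- How does $\tilde p_n$ perform at moderate sample sizes? Our power results are asymptotic.

# Appendices

## A Proof of Theorems 1 and 3

Note that $\hat p_n=\hat p_n^{\,0}\le\hat q_n$. For every block $Q$ and every $b$,
$$\log\hat p_n^{\,\omega}\le\log\Gamma_n+\log M(Q)-e^{-\omega(\operatorname{diam}Q)}\frac{N(Q)}{V(Q\cap H)}\,V(E(Q,b)).\tag{1}$$
For $\omega=\omega_n$ the exponential factor is at least $1/\log n$. It tends to $1$ if $\operatorname{diam}Q\le n^{-c}$ for a fixed $c>0$. "With high probability" means with probability tending to $1$.

### A.1 The level (point (i))

Let $\mathcal F$ be generated by the indices and the positions of the vertices of $H$. Up to a null event, a given set $I$ is the set of these indices exactly when the $X_i$, $i\in I$, are in convex position and all other observations lie in the interior of their hull. Hence, given $\mathcal F$, the other observations are independent with density proportional to $f\mathbf 1_{\mathring H}$. The blocks, the cells and the numbers $M(Q)$ are $\mathcal F$-measurable.

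Fix $a,b,Q$ and a union $A$ of cells of $Q$. Under $H_0$ we have $H\subset S$, so $\inf f\ge e^{-\omega(\operatorname{diam}Q)}\sup f$ on $Q\cap H$. Given $\mathcal F$ and $N(Q)$, the set $A$ is therefore empty with probability at most
$$\pi_A=\left(1-e^{-\omega(\operatorname{diam}Q)}\frac{V(A)}{V(Q\cap H)}\right)^{N(Q)}.$$
It follows that
$$P\left(A\cap\mathcal X_n=\emptyset,\ \pi_A\le\frac{\alpha}{\Gamma_nM(Q)}\ \Big|\ \mathcal F\right)\le\frac{\alpha}{\Gamma_nM(Q)}.$$
If $\hat p_n^{\,\omega}\le\alpha$, one of these events occurs. There are at most $2^{\ell^d(\ell+1)}$ sets $A$ for given $(a,b,Q)$, and $\sum_Q1/M(Q)\le2$ for each $a$. Summing gives $P(\hat p_n^{\,\omega}\le\alpha\mid\mathcal F)\le\alpha$.

If $f$ is positive and Hölder on the compact set $S$, then $|\log f(x)-\log f(y)|\le C/\log(e+1/|x-y|)$ for some $C$. So $\omega_n$ is admissible once $\log\log n\ge C$. □

### A.2 Fixed alternatives (point (ii))

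Let $K=\mathcal H(S)$. Since $S$ is closed and not convex, the open set $\mathring K\setminus S$ is not empty. So $V(K\setminus S)>0$.

Choose $a$ of order $1/\ell$ and an $a$-block $Q\supset K$, and take $b=1$. Every block in use meets $Q$, so $M(Q)\le(2\ell)^d$. Almost surely the observations are dense in $S$, and then each compact subset of $\mathring K$ eventually lies in $\mathring H$. With the strong law, this gives $N(Q)/n\to1$ and $V(Q\cap H)\to V(K)$.

Since $a\to0$, each compact subset of $\mathring K\setminus S$ is eventually covered by empty cells. Thus $\liminf V(E(Q,b))\ge V(K\setminus S)$. Theorem 3(ii) now follows from (1). The definition of $\hat p_n$ also gives
$$\liminf\left(-n^{-1}\log\hat p_n\right)\ge\Lambda:=\log\frac{V(K)}{V(S)}.$$

Conversely, $P_S\le e^{n\Lambda}P_K$ for samples of size $n$. If $p_n$ satisfies (i), then $P_S(p_n\le e^{-n(\Lambda+t)})\le e^{-nt}$ for each $t>0$. The Borel–Cantelli lemma completes the proof of Theorem 1(ii). □

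### A.3 The constant $\kappa_d$

The first lemma is classical. Hessians of functions with a Lipschitz gradient are understood almost everywhere.

**Lemma 1.** *If $\varphi$ has an affine minorant and $\varphi-|\cdot|^2/2$ is concave, then $\breve\varphi$ has a $1$-Lipschitz gradient.*

*Proof.* For a convex combination $y=\sum\lambda_jy_j$ and any $z$,
$$\breve\varphi(y+z)+\breve\varphi(y-z)\le\sum\lambda_j\big(\varphi(y_j+z)+\varphi(y_j-z)\big)\le2\sum\lambda_j\varphi(y_j)+|z|^2.$$
The infimum of the right side is $2\breve\varphi(y)+|z|^2$. With convexity, this gives $0\le\nabla^2\breve\varphi\le\mathrm{Id}$ in the sense of distributions. □

**Lemma 2.** *Let $u\ge0$ be integrable on $\mathbb R^m$ with a $2$-Lipschitz gradient. Then $|\nabla u|^2\le4u$, $u$ tends to $0$ at infinity, and $\int u\ge\frac{2\theta_m}{d+1}(\max u)^{(d+1)/2}$.*

*Proof.* First, $0\le u(y-\nabla u(y)/2)\le u(y)-|\nabla u(y)|^2/4$. Next, $u(y+z)+u(y-z)\ge2u(y)-2|z|^2$. So if $u(y)\ge t>0$, then
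$$\int_{\mathcal B(y,\sqrt t)}u\ge\int_{|z|^2\le t}(t-|z|^2)\,dz=\frac{2\theta_m}{d+1}\,t^{(d+1)/2}.$$
This gives the other two claims. □

*Proof of Proposition 1.* Let $g\in\mathcal G$ be such that $u=g-\breve g$ is integrable. Lemmas 1 and 2 give the lower bound.

For the upper bound take $g(y)=\int_{|y|}^\infty\min(s,2-s)_+\,ds$. Its radial and tangential second derivatives lie in $[-1,1]$. Also $\breve g=0$ and $g(0)=1$. Its integral is
$$\theta_m\int_0^2s^m\min(s,2-s)\,ds=\frac{(2^{d+1}-2)\theta_m}{d(d+1)},$$
which equals $2$ when $d=2$.

It remains to show $\int u\ge2$ when $d=2$. Let $\mu=\max u\ge1$. Let $\tilde u$ equal $u$ on a component of $\{u>0\}$ where $\mu$ is attained, and $0$ elsewhere. On that component $\breve g$ is affine, and $u$ and $u'$ tend to $0$ at its ends. So $\tilde u'$ is $1$-Lipschitz on $\mathbb R$.

The first argument of Lemma 2, applied to $\tilde u$ and to $\mu-\tilde u$, gives $|\tilde u'|^2\le2\min(\tilde u,\mu-\tilde u)$. Each level in $(0,\mu)$ is reached at least twice, so
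$$\int u\ge2\int_0^\mu\frac{t\,dt}{\sqrt{2\min(t,\mu-t)}}=2\mu^{3/2}\ge2.\qquad\square$$

### A.4 Power above the critical distance (point (iii-1))

We use two standard facts about an $r$-regular set $S$; see [16].

First, $S$ is a union of balls of radius $r$, say $S=S_0+\mathcal B(0,r)$. Hence $\mathcal H(S)=\mathcal H(S_0)+\mathcal B(0,r)$ is also $r$-regular.

Second, $\nu$ is $1/r$-Lipschitz. Indeed, inner and outer balls are disjoint, so $|\pm(x-\tilde x)+r(\nu(x)+\nu(\tilde x))|\ge2r$ for $x,\tilde x\in\partial S$. Adding the squares of these two inequalities gives $r|\nu(x)-\nu(\tilde x)|\le|x-\tilde x|$.

The next lemma shows that a shallow dent has volume at least $(\kappa_d-o(1))r^{m/2}\rho^{(d+1)/2}$ near its deepest point.

**Lemma 3.** *Let $S_n$ be $r$-regular with $0<\rho_n=\rho(S_n)\to0$. Put $K_n=\mathcal H(S_n)$ and $w_n=\sqrt{r\rho_n}$. There are orthonormal coordinates depending on $n$, numbers $R_n\to\infty$, and functions $0\le h_n\le g_n$ on $\{|y|\le R_n\}\subset\mathbb R^m$ with the following properties. Write $[y,s]$ for the point $(w_ny,\rho_ns)$.*

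- *For large $n$, $|y|\le R_n$ and $\rho_ns\le r$,*
$$[y,s]\in S_n\iff s\ge g_n(y),\qquad[y,s]\in K_n\iff s\ge h_n(y).$$
- *Along a subsequence, $g_n\to g$ and $h_n\to h$ locally in $\mathcal C^1$, and $\int(g-h)\in[\kappa_d,\infty]$.*

*Proof.* We drop the index from $S,K,\rho,w$ and assume $\rho<r$.

*Coordinates.* Take $z\in K$ at distance $\rho$ from $S$, and a nearest point $x_0\in S$. Then $z=x_0+\rho\nu(x_0)$. All points of the open ball with centre $x_0+r\nu(x_0)$ and radius $r-\rho$ are farther than $\rho$ from $S$. This ball thus misses $K$, and $z$ lies on its boundary. So $z\in\partial K$, with outer normal $\nu(x_0)$. Choose coordinates $x=(x',x_d)$ with $z=0$ and $\nu(x_0)=-e_d$. Then $K\subset\{x_d\ge0\}$ and $x_0=\rho e_d$.

*Graphs.* Take $R_n\to\infty$ with $R_nw\to0$. A point of $\partial S$ with $|x'|\le R_nw$ and $x_d\le r$ lies below the inner ball at $x_0$, so $0\le x_d\le\rho+|x'|^2/r$. It is within $o(1)$ of $x_0$, and its normal is $-e_d+o(1)$.

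A vertical line over this disc is outside $S$ at negative heights and inside $S$ at height $r$. Whenever it meets $\partial S$ in between, it enters $S$ transversally. So it meets $\partial S$ there exactly once, at a height $G(x')$. The gradient $\nabla G=-\nu'/\nu_d$ is $o(1)$ and has Lipschitz constant at most $(1+o(1))/r$.

Put $g_n(y)=G(wy)/\rho$, and define $h_n$ from $K$ in the same way. Both gradients vanish at $0$ and are $(1+o(1))$-Lipschitz. Moreover $g_n(0)=1$ and $h_n(0)=0$. The Arzelà–Ascoli theorem gives limits $g\ge h\ge0$ with $1$-Lipschitz gradients, and $h$ is convex.

*The integral.* We may assume that $u=g-h$ is integrable. By Lemma 2 it tends to $0$ at infinity.

The origin is a convex combination of $d$ points $[y_{j,n},0]$ of $S\cap\{x_d=0\}$. The $y_{j,n}$ may be unbounded, so fix $R>0$ and put $\bar y_{j,n}=y_{j,n}\min(1,R/|y_{j,n}|)$. The origin is still in the convex hull of the $\bar y_{j,n}$. By convexity $h_n(\bar y_{j,n})=0$. Also, either $|\bar y_{j,n}|=R$ or $g_n(\bar y_{j,n})=0$.

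Passing to limits along a further subsequence, we get points $y_j$ whose convex hull contains $0$ and which satisfy $g(y_j)=u(y_j)\le\max_{|y|=R}u$. Letting $R\to\infty$ gives $\breve g(0)\le0$. Since $g(0)=1$, we have $g\in\mathcal G$. Finally $h\le\breve g$, so $\int u\ge\kappa_d$. □

The next proof uses the orthant argument of Bárány and Larman [6].

**Lemma 4.** *Let $S$ be $r$-regular and $f\ge1/v$ on $S$. If $0<t\le r$ and $\mathcal B(z,t)\subset\mathcal H(S)$, then, with $c_d=\frac12(2m)^{-m/2}$,*
$$P(z\notin H)\le(d+1)2^d\exp\big(-c_d\,n\,r^{m/2}t^{(d+1)/2}/v\big).$$

*Proof.* Comparing support functions gives $z\in\mathcal H(S_0)+\mathcal B(0,r-t)$. So $z$ is a convex combination of $d+1$ points $z_j$, each within $r-t$ of the centre of a ball of radius $r$ contained in $S$.

Consider the box centred at $z_j$ with half-side $t/2$ in the radial direction and $\sqrt{rt/(2m)}$ in the others. It lies in that ball because $(r-t/2)^2+rt/2\le r^2$. Each of its $2^d$ orthants has volume $c_dr^{m/2}t^{(d+1)/2}$. If all of them contain an observation, then $z_j\in H$. A union bound finishes the proof. □

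**Lemma 5.** *If $\operatorname{diam}H\le D$, there are at most $C_d\ell^d(1+D/a)^{m}$ boundary $a$-blocks and at most $(1+D/a)^d$ inner ones.*

*Proof.* A boundary block contains a cube that meets $\partial H$, and each cube belongs to $\ell^d$ blocks. These cubes lie within $t=a\sqrt d$ of $\partial H$. That neighbourhood has volume at most $2t\,d\theta_d(D+t)^m$, by the coarea formula and the monotonicity of surface area for convex sets. For inner blocks, count their lowest corners, which are points of $a\mathbb Z^d\cap H$. □

We now prove Theorem 3(iii). It contains point (iii-1) of Theorem 1 because $\hat p_n\le\hat q_n$.

Take any densities $f_n$ with supports $S_n\in\mathcal A((1+\eta)\varepsilon_n)$ and $f_n\ge1/v$ on $S_n$. It suffices to show that every subsequence has a further subsequence along which $\hat q_n\to0$ in probability. So we may assume that $\rho=\rho(S_n)$ either is bounded below or tends to $0$.

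**Case 1: $\rho\ge\rho_0>0$.** Let $t=\min(r,\rho_0/4)$. A point of $\mathcal H(S_n)$ farthest from $S_n$ lies in a ball of radius $t$ contained in $\mathcal H(S_n)$. This ball is at distance at least $\rho_0/2$ from $S_n$. Take a second ball of radius $t$ inside $S_n$. Inscribe a cube in each of the two concentric balls of radius $t/2$.

By Lemma 4, applied to their vertices, both cubes lie in $H$ with high probability. Take a block $Q\supset\mathcal H(S_n)$ with side in $[2D,4D)$. Then $a\to0$, so the first cube gives $V(E(Q,1))\ge c$. The second gives $N(Q)\ge cn$ with high probability. By (1), $\log\hat q_n\le o(\log n)-c'n/\log n$.

**Case 2: $\rho\to0$.** We use the subsequence and the notation of Lemma 3. Fix $R\ge1$ and $\tau\in(0,1)$ such that
$$\kappa':=\int_{|y|\le R}(g-h-5\tau)_+>\kappa_d(1+\eta)^{-(d+1)/2}.\tag{2}$$
Choose $a,b\in\mathcal D_n$ with
$$4Rw\le\ell a<8Rw,\qquad\rho/\sqrt\ell\le b<2\rho/\sqrt\ell.$$
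This is possible for large $n$ since $\rho\ge\varepsilon_n$. Choose an $a$-block $Q$ containing $\mathcal B(0,3Rw/2)$. Then $Q\subset\mathcal B(0,R'w)$ with $R'=8R\sqrt d$. The orientation of the grid will play no role.

*Step 1: the sample hull fills the dent.* Let
$$W=\{[y,s]:|y|\le2R',\ h_n(y)+\tau\le s\le r/(2\rho)\}.$$
Cover $\{|y|\le2R'\}$ by a fixed finite grid of cubes on each of which $h_n$ oscillates by at most $\tau/2$ for large $n$. Then $W$ lies in the convex hull of the points $[y,h_n(y)+\tau/2]$ and $[y,r/(2\rho)]$, where $y$ runs over the vertices of this grid.

Over bounded sets of $y$, the lower boundary of $K_n$ has Euclidean slope $O(\rho/w)=o(1)$. So each of these points is the centre of a ball of radius $\tau\rho/4$ contained in $K_n$. Since $n\rho^{(d+1)/2}\to\infty$, Lemma 4 shows that $W\subset H$ with high probability. We work on this event from now on.

The inclusions $W\subset H\subset K_n$ and the slope bound give, uniformly in $x=[y,s]\in Q\cap\mathring H$,
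$$(1-o(1))\,(s-h_n(y)-\tau)\le\phi(x)/\rho\le s-h_n(y).\tag{3}$$
The sides and the top of $W$ do not affect the lower bound, because they are at distance at least $R'w\ge\rho s$ from $x$.

*Step 2: the empty cells.* Let
$$A=\{[y,s]:|y|\le R,\ h_n(y)+2\tau<s<g_n(y)-3\tau\}.$$
For large $n$ we have $A\subset Q\cap\mathring H$. Let $x=[y,s]\in A$, and let $\tilde x=[\tilde y,\tilde s]$ lie in the same cell. Since $\phi(x)=O(\rho)=o(\ell b)$, this cell is not in the last layer. Hence $\phi(\tilde x)\le\phi(x)+o(\rho)$. Also $|\tilde y-y|\le a\sqrt d/w=o(1)$. By (3) and equicontinuity, for large $n$ and uniformly in $x$ and $\tilde x$,
$$\tilde s-h_n(\tilde y)\le s-h_n(y)+\tau+o(1)\le g_n(y)-h_n(y)-2\tau+o(1)<g_n(\tilde y)-h_n(\tilde y).$$
So $\tilde x\notin S_n$. Every cell that meets $A$ is therefore empty, and
$$V(E(Q,b))\ge V(A)=(\kappa'+o(1))\,r^{m/2}\rho^{(d+1)/2}.$$

*Step 3: the counts.* Let $T$ be a constant exceeding $g_n+1$ on $\{|y|\le R'\}$ for large $n$. The set $Q^+=Q\cap\{s\ge T\}$ is deterministic and lies in $S_n\cap\mathring W$. Its volume is of order $w^d$, while $V((Q\cap H)\setminus Q^+)=O(w^m\rho)=o(w^d)$. Since $nw^d\to\infty$, Chebyshev's inequality for the number of observations in $Q^+$ gives, with high probability,
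$$N(Q)/V(Q\cap H)\ge(1-o(1))\,n/v.$$
The block $Q$ is of boundary type, as it contains $[0,-1]\notin H$. For large $n$ we have $w\ge n^{-1/(d+1)}$. So Lemma 5 gives $\log M(Q)\le(\frac{d-1}{d+1}+o(1))\log n$.

*Step 4: conclusion.* Put $\lambda_n=e^{-\omega_n(\operatorname{diam}Q)}$. By (1) and the definition of $\varepsilon_n$, with high probability
$$\log\hat q_n\le\frac{d-1}{d+1}\,(\log n)\left[1+o(1)-(1-o(1))\,\lambda_n\,\frac{\kappa'}{\kappa_d}\left(\frac{\rho}{\varepsilon_n}\right)^{(d+1)/2}\right].$$
Along the indices where $\rho\le n^{-1/(d+1)}$, we have $\lambda_n\to1$, and by (2) the bracket is eventually below a negative constant. Along the other indices, $\lambda_n(\rho/\varepsilon_n)^{(d+1)/2}\ge c\sqrt n/(\log n)^2\to\infty$. Hence $\hat q_n\to0$ in probability. □

### A.5 The lower bound (point (iii-2))

We start with the usual second-moment bound.

**Lemma 6.** *Let $S_1,\dots,S_M\subset K$. Suppose that the sets $K\setminus S_i$ are disjoint and all have volume $\pi V(K)$, with $0<\pi<1$. Then every test $\psi$ satisfies*
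$$\min_iE_{S_i}\psi\le E_K\psi+\big(M(1-\pi)^n\big)^{-1/2}.$$

*Proof.* The likelihood ratios $L_i=(1-\pi)^{-n}\mathbf 1\{\mathcal X_n\subset S_i\}$ satisfy $E_KL_i=1$ and $E_KL_i^2=(1-\pi)^{-n}$. For $i\ne j$, $E_KL_iL_j=(1-2\pi)^n(1-\pi)^{-2n}\le1$. So their average $\bar L$ has variance at most $(1-\pi)^{-n}/M$. Finally, $M^{-1}\sum_iE_{S_i}\psi-E_K\psi\le E_K|\bar L-1|$. □

We need one convex body on which many nearly extremal dents can be cut. For $d\ge3$ the function $\breve g$ may be curved under the dent, so the body must reproduce its shape at every site. The next lemma joins this shape to a paraboloid while keeping the curvature bound.

**Lemma 7.** *Let $q,\xi\in(0,1)$ and $\Pi(y)=q|y|^2/2$. There are $\beta>0$ and compactly supported $\mathcal C^\infty$ functions $k$ and $u\ge0$ such that $h=\Pi+k$ and $g=h+u$ satisfy*
$$\nabla^2h\ge\beta\,\mathrm{Id},\qquad\|\nabla^2h\|,\ \|\nabla^2g\|\le1-\beta,\qquad\int u\le\kappa_d+\xi.$$
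*Moreover, $g(\sum\lambda_jy_j)-\sum\lambda_jg(y_j)>1-\xi$ for some convex combination.*

*Proof.* Take $g_0\in\mathcal G$ such that $h_0=\breve g_0$ and $u_0=g_0-h_0$ satisfy $\int u_0\le\kappa_d+\xi$. Choose a convex combination for which the linear functional
$$J(\varphi)=\varphi\Big(\sum\lambda_jy_j\Big)-\sum\lambda_j\varphi(y_j)$$
has $J(g_0)>1-\xi$. Fix $t\in(0,1)$ so small that $J(t\Pi+(1-t)g_0)>1-\xi$.

*Truncation.* Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/2$. Put $\chi_L=\chi(\cdot/L)$ and $u_1=\chi_Lu_0$. By Lemmas 1 and 2, $u_0$ and $\nabla u_0$ are bounded. Hence
$$\nabla^2(h_0+u_1)=(1-\chi_L)\nabla^2h_0+\chi_L\nabla^2g_0+O(1/L),$$
and this has norm at most $1+C/L$. Fix $L$ so large that all $|y_j|\le L/4$ and $tq+(1-t)(1+C/L)<1$.

*Gluing.* For $|z|\le L$ let $T_z(y)=h_0(z)-c+\langle\nabla h_0(z),y-z\rangle$. Choose the constant $c$ so large that $T_z\le\Pi$ for all these $z$. Define
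$$\varphi=\min\Big\{\Pi,\ \min_{|z|\le L}\big(T_z+|\cdot-z|^2/2\big)\Big\},\qquad h_1=\breve\varphi.$$
For $|z|,|z'|\le L$ we have $T_z\le h_0-c\le T_{z'}+|\cdot-z'|^2/2$. So $T_z\le\varphi$, with equality at $z$. Therefore $h_1=h_0-c$ on $\{|y|\le L\}$.

Since $q<1$, the function $\Pi-\varphi\ge0$ is bounded and has compact support. For large $|z|$, the affine function $\Pi-q|\cdot-z|^2/2$ thus lies below $\varphi$, with equality at $z$. So $h_1=\Pi$ outside a bounded set.

The function $\varphi-|\cdot|^2/2$ is a minimum of concave functions, so Lemma 1 gives $0\le\nabla^2h_1\le\mathrm{Id}$. Let $g_1=h_1+u_1$. It equals $h_0+u_1-c$ for $|y|<L$ and $h_1$ for $|y|>L/2$. Hence $\|\nabla^2g_1\|\le1+C/L$ and $J(g_1)=J(g_0)$.

*Smoothing.* Let $\vartheta$ be a smooth probability density supported in a small ball around $0$. Put $k=(1-t)(h_1-\Pi)*\vartheta$ and $u=(1-t)u_1*\vartheta$. Then $\int u\le\int u_0$, and
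$$\nabla^2h=tq\,\mathrm{Id}+(1-t)(\nabla^2h_1)*\vartheta,\qquad\nabla^2g=tq\,\mathrm{Id}+(1-t)(\nabla^2g_1)*\vartheta.$$
The Hessian bounds follow. As the support of $\vartheta$ shrinks, $g\to t\Pi+(1-t)g_1$ uniformly. So we can arrange $J(g)>1-\xi$. □

*Construction of the supports.* Choose $R_0\in(r,(v/\theta_d)^{1/d})$ and $\xi\in(0,1)$ such that
$$\Theta:=\frac{\kappa_d+\xi}{\kappa_d}\cdot\frac{v}{\theta_dR_0^d}\cdot\left(\frac{1-\eta}{1-\xi}\right)^{(d+1)/2}<1.$$
Apply Lemma 7 with $q=r/R_0$. Let $\{|y|<L_1\}$ contain the $y_j$ and the supports of $k$ and $u$. Put
$$\gamma=\frac{1-\eta}{1-\xi}\,\varepsilon_n,\qquad w=\sqrt{r\gamma}.$$

On the sphere $\partial\mathcal B(0,R_0)$ choose $M\ge cw^{-m}$ sites at mutual distance at least $10L_1w$. In tangent coordinates at a site, the ball is locally $\{x_d\ge\sigma(x')\}$, with $\sigma(x')=R_0-\sqrt{R_0^2-|x'|^2}$.

- The body $K$ is obtained by replacing $\sigma$ with $\sigma+\gamma k(x'/w)$ at every site.
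- The set $S_i\subset K$ is obtained in the same way, except that $\sigma+\gamma(k+u)(x'/w)$ is used at site $i$.

For $|x'|\le L_1w$ these two functions have gradients $o(1)$. Their Hessians are $r^{-1}\nabla^2h(x'/w)+o(1)$ and $r^{-1}\nabla^2g(x'/w)+o(1)$. For large $n$, the compact connected smooth hypersurface $\partial K$ thus has positive principal curvatures, and $K$ is convex. The principal curvatures of $\partial S_i$ are at most $(1-\beta/2)/r$ in absolute value. This includes the unmodified part of the sphere, since $\nabla^2h=q\,\mathrm{Id}$ far from the origin forces $q\le1-\beta$.

*The sets $S_i$ are $r$-regular.* It suffices to show that
$$|\langle\tilde x-x,\nu(x)\rangle|\le\frac{|\tilde x-x|^2}{2r}\qquad(x,\tilde x\in\partial S_i),\tag{4}$$
because (4) says that both open tangent balls at $x$ miss $\partial S_i$. Fix $\zeta>0$ with $(1+\zeta^2)^{3/2}(1-\beta/2)\le1$.

The surfaces $\partial S_i$ converge to the sphere in $\mathcal C^1$, uniformly in $i$. So there is a fixed $s_0>0$ such that, for large $n$, the part of $\partial S_i$ within $s_0$ of $x$ lies in a piece of $\partial S_i$ that is a graph of slope at most $\zeta$ over a tangent disc centred at $x$. By the curvature bound and the choice of $\zeta$, the Hessian of this graph has norm at most $1/r$. Taylor's formula gives (4) for $|\tilde x-x|\le s_0$.

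For $|\tilde x-x|\ge s_0$, the ratio $|\langle\tilde x-x,\nu(x)\rangle|/|\tilde x-x|^2$ converges uniformly to its value on the sphere, which is $1/(2R_0)<1/(2r)$. This proves (4).

*The sets $S_i$ lie in $\mathcal A((1-\eta)\varepsilon_n)$ for large $n$.* Their volumes tend to $\theta_dR_0^d<v$ and their diameters tend to $2R_0<D$. At site $i$, the boundary over $wy$ has height $\gamma(g(y)+o(1))$ for $|y|\le L_1$. Take the convex combination, with weights $\lambda_j$, of the boundary points over the $wy_j$. It lies $\gamma(J(g)+o(1))$ below the boundary, whose slope is $o(1)$. Hence $\rho(S_i)\ge(1-\xi)\gamma=(1-\eta)\varepsilon_n$.

*Conclusion.* The sets $K\setminus S_i$ are disjoint, with relative volume $\pi=\gamma w^m\int u/V(K)$. Therefore
$$n\pi\le(\Theta+o(1))\frac{d-1}{d+1}\log n,\qquad\log M\ge(1-o(1))\frac{d-1}{d+1}\log n.$$
Since $\Theta<1$ and $\pi\to0$, we get $M(1-\pi)^n\to\infty$. Lemma 6 completes the proof of Theorem 1. □

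## B Proof of Theorem 2

(i) Choose a compact set $A'\subset A$ and $R>2\operatorname{diam}A$ such that
$$c':=c\,\frac{V(A')}{V(A)}\left(1-\frac{V(A)}{R^d}\right)>1.$$
For large $n$, take a block $Q$ with side in $[Rt_n,2Rt_n)$ that contains the hole. It lies in a fixed compact set $K_1\subset\mathring K$. There are finitely many fixed balls in $K\setminus K_1$ such that $K_1\subset\mathring H$ whenever each of them contains an observation. So $Q$ is inner with high probability, and then $\log M(Q)\le(1+o(1))\log n$ by Lemma 5.

The cubes have side $o(t_n)$, so $E(Q,1)\supset x+t_nA'$. The number of observations in $Q$ is binomial, with mean at least $(1-V(A)R^{-d})\,nV(Q)/V(K)\to\infty$. By Chebyshev's inequality and (1), $\log\hat p_n\le(1-c'+o(1))\log n$ with high probability. All these bounds are uniform in $x\in K_0$.

(ii) There are $M=n^{1-o(1)}$ disjoint holes $x_i+t_nA$ with $x_i\in K_0$. Each has relative volume $\pi=c\log n/n$. Then $M(1-\pi)^n=n^{1-c-o(1)}\to\infty$, and Lemma 6 applies. □

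## C Proof of Proposition 2

We use Janson's theorem [11] in the following form. Let $K$ be a convex body of volume $1$, and let $s_n^*$ be the radius of the largest ball in $K$ that avoids $n$ uniform points. Then $n\theta_d(s_n^*)^d-\log n-(d-1)\log\log n$ converges in law to a shifted Gumbel variable. The test of [2] replaces $s_n^*$ by $\delta^{int}$, normalises volumes by $V(H)$, and rejects above the $(1-\alpha)$-quantile of this limit.

Let $K$ be a smooth convex body of volume $1$ whose boundary contains an $m$-dimensional disc. Put $\rho_n=n^{-1/d}$. Obtain $S_n$ by cutting a dent with profile $\rho_nu(x'/\sqrt{\rho_n})$ at the centre of this disc, where $u\ge0$ is a smooth compactly supported function with maximum $2$. The curvatures of $\partial S_n$ are bounded and $\partial S_n\to\partial K$ in $\mathcal C^1$. The argument for (4) shows that $S_n$ is $r$-regular for some fixed small $r$. So $S_n\in\mathcal A(\rho_n)$ for large $n$, with $v=1$ and $D$ large.

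Define $s_n(c)$ by $n\theta_ds_n(c)^d=c\log n$. The dent has thickness $o(s_n(c))$. Fix $\zeta>0$ with $(1-\zeta)^d>2/3$. We use two nets.

- The body $K$ has a $\zeta s_n(3)$-net of size $O(n)$. A ball of radius $(1-\zeta)s_n(3)$ centred in $K$ has at least a fraction $1/2-o(1)$ of its volume in $S_n$. It is empty with probability at most $n^{-3(1-\zeta)^d/2+o(1)}$. So with high probability every point of $K$ is within $s_n(3)$ of $\mathcal X_n$.
- The centres of the balls of radius $s_n(3/4)$ that lie in $K$ and meet the dent have a $\zeta s_n(3/4)$-net of size $O(n^{m/(2d)})=O(\sqrt n)$. A ball of radius $(1-\zeta)s_n(3/4)$ around a net point is empty with probability at most $n^{-3(1-\zeta)^d/4+o(1)}$. So with high probability no empty ball in $K$ of radius at least $s_n(3/4)$ meets the dent.

The first event gives $n\theta_d\delta^d\le3\log n$ and $V(H)=1-o(1/\log n)$. This proves the claim about [1].

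For the claim about [2], generate $\mathcal X_n$ from a uniform sample $\mathcal Y_n$ on $K$ by redrawing uniformly in $S_n$ the points that fall in the dent. A ball that misses both the dent and $\mathcal X_n$ also misses $\mathcal Y_n$. By Janson's theorem, $s_n^*(\mathcal Y_n)>s_n(3/4)$ with high probability. Together with the second event, this gives $\delta^{int}(\mathcal X_n)\le s_n^*(\mathcal Y_n)$ with high probability. Normalising by $V(H)$ changes the statistic by a term that tends to $0$ in probability. The limiting power is therefore at most $\alpha$. □
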